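# On the Exact Constant Term of Indirect Quadratic Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum codebook size of indirect quadratic lossy source coding up to a factor $1+o(1)$. At blocklength $k$, an interior distortion level and a fixed excess-distortion probability $\epsilon$, its logarithm is
$$kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+\tfrac12\log k+\mathsf C+o(1).$$
The constant $\mathsf C$ is given by a Gaussian variational problem in finite dimensions, which we solve in closed form in the nondegenerate case. We assume that the conditional mean of the hidden source is bounded and not finitely supported, and that the reconstruction alphabet is a finite union of compact intervals or points. The estimation noise must satisfy a uniform sixth-moment condition and a nonlattice condition. It may be skewed and may depend on the observation. For independent noise with zero third moment, Yang and Yuan had proved an achievability bound with an $O(\log k)$ remainder.

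## I. Introduction

We consider a memoryless pair $(S,X)$ in which the encoder sees only $X$ and the decoder must reproduce the hidden source $S$ under squared error. Let $M^\star(k,d_s,\epsilon)$ be the smallest number of codewords for which the distortion over $k$ letters exceeds $d_s$ with probability at most $\epsilon$.

Yang and Yuan [1, Theorem 1] treated the model $S=\varphi(X)+W$. They assumed that $\varphi$ and the reconstruction alphabet are bounded, and that $W$ is nondegenerate and independent of $X$, with $\mathbb E W=\mathbb E W^3=0$ and $\mathbb E W^6<\infty$. They proved
$$\log M^\star(k,d_s,\epsilon)\le kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+O(\log k),\tag{1}$$
where $R$ and $\tilde{\mathcal V}$ are the indirect rate-distortion and rate-dispersion functions and $Q$ is the Gaussian tail function.

We replace (1) by an equality with a vanishing remainder. This gives the converse, the coefficient of $\log k$ and the constant term. The result covers every source of [1] for which $\varphi(X)$ is not finitely supported, provided that the reconstruction alphabet is a finite union of compact intervals or points. Independence of $W$ and the condition $\mathbb EW^3=0$ are replaced by the weaker assumptions (A3) and (A4) below. No nondegeneracy condition is imposed on the rate-distortion optimizer.

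### A. Related Works

Indirect source coding goes back to Dobrushin and Tsybakov [2]. The dispersion of direct lossy coding was found by Ingber and Kochman [3] and by Kostina and Verdú [4]. For indirect coding on finite alphabets, Kostina and Verdú [5] proved (1) with equality.

For direct coding, Tan [6] recently showed that the remainder for discrete memoryless sources is $\frac12\log k+O(1)$. Fan [7] found the logarithmic redundancy under average and almost-sure distortion constraints on general alphabets, subject to regularity conditions. Neither work treats the excess distortion of a hidden source or identifies a constant term.

Several ideas used below come from earlier work.

- Conditioning on the observation and approximating the noise by a Gaussian follows [5], [1].
- Changing measure and then bounding the probability of a short interval follows [8] and is also the basis of the converses in [6], [7].
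- Lemma 7 adapts the distortion-ball estimate of Yang and Zhang [9]. Tan [6] also averages a random coding bound against the Gumbel law.
- Finiteness of the optimal reconstruction alphabet is due to Fix [10]; see also [11].
- Hoehner and Kur [12] use Šidák's Gaussian inequality to study the optimality of random partial coverings of spheres. Lemma 5 uses Slepian's inequality for a similar purpose, after a step analogous to Talagrand's positivity principle [13].

Section II gives the definitions and Section III the results. Section IV proves Theorem 1, and Section V concludes. The appendices prove the lemmas and Theorem 2.

## II. Preliminaries

Let $S$ be real and let $X$ take values in a standard Borel space. Put
$$\varphi(x)=\mathbb E[S|X=x],\qquad U=\varphi(X),\qquad W=S-U.$$
We assume the following.

- **(A1)** $\varphi$ is bounded, and the law of $U$ is not supported on a finite set.
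- **(A2)** The reconstruction alphabet $\hat{\mathcal S}\subset\mathbb R$ is a finite union of compact intervals, which may be single points.
- **(A3)** $\sup_x\mathbb E[W^6\,1\{|W|>r\}\,|\,X=x]\to0$ as $r\to\infty$.

A fourth assumption is stated after (6). Logarithms are natural and $\gamma$ is Euler's constant. We write $\phi$ for the standard normal density in any dimension and $\phi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. The positive constants $c,C$ do not depend on $k$ and may change from line to line.

### A. Indirect Quadratic Lossy Source Coding

#### 1) The code

**Definition 1.** A $(k,M,d_s,\epsilon)$ code consists of codewords $z_1^k,\dots,z_M^k\in\hat{\mathcal S}^k$ and a measurable encoder $\mathsf f$ with values in $\{1,\dots,M\}$ such that $\mathbb P[\,|S^k-z^k_{\mathsf f(X^k)}|^2>kd_s]\le\epsilon$. Here $(S^k,X^k)$ consists of $k$ independent copies of $(S,X)$. The least such $M$ is $M^\star(k,d_s,\epsilon)$.

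#### 2) Rate-distortion function

Let $\bar{\mathsf d}(x,z)=\mathbb E[(S-z)^2|X=x]$. Fix $d_s$ with
$$\mathbb E\min_z\bar{\mathsf d}(X,z)=d_{s,\min}<d_s<d_{s,\max}=\min_z\mathbb E\,\bar{\mathsf d}(X,z).$$
Let $R=\min\{I(X;Z):\mathbb E\,\bar{\mathsf d}(X,Z)\le d_s\}$.

#### 3) Distortion-tilted information

The function $\bar{\mathsf d}$ is bounded and continuous in $z$, and $\hat{\mathcal S}$ is compact. We use the following standard facts [14], [4]. The minimum $R>0$ is attained by some $Z^\star$ with law $\nu^\star$, and there is a multiplier $\lambda>0$ such that the functions
$$\jmath(x)=-\log\int e^{\lambda(d_s-\bar{\mathsf d}(x,z))}d\nu^\star(z),\qquad \imath(x,z)=\jmath(x)-\lambda(\bar{\mathsf d}(x,z)-d_s),$$
$$h(z)=-\log\mathbb E\,e^{\imath(X,z)}$$
satisfy
$$dP_{XZ^\star}=e^{\imath}\,d(P_X\times\nu^\star),\qquad \mathbb E\,\imath(X,Z^\star)=\mathbb E\,\jmath(X)=R,\qquad h\ge0\text{ on }\hat{\mathcal S},\qquad h=0\ \ \nu^\star\text{-a.e.}\tag{3}$$
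We take $S-X-Z^\star$ to be a Markov chain. With $u=\varphi(x)$,
$$\imath(x,z)=2\lambda uz-\lambda z^2-\Omega(u),\qquad \Omega(u)=\log\int e^{2\lambda uz-\lambda z^2}d\nu^\star(z).\tag{4}$$

By (4), $e^{-h}$ is real analytic and tends to $0$ at $\pm\infty$. Hence $\mathcal Z=\{z\in\hat{\mathcal S}:h(z)=0\}$ is finite. Put $p_z=\nu^\star\{z\}$ for $z\in\mathcal Z$. Since $R>0$, at least two of these masses are positive, so $\Omega$ is strictly convex.

Define
$$\eta_z=\lambda[(S-z)^2-\bar{\mathsf d}(X,z)],\qquad v(x,z)=\mathbb E[\eta_z^2|X=x],\qquad \kappa(x,z)=\mathbb E[\eta_z^3|X=x],\tag{5}$$
$$V_0=\mathrm{Var}\,\jmath(X),\quad V_1=\mathbb E\,v(X,Z^\star),\quad \kappa_0=\mathbb E(\jmath(X)-R)^3,\quad\kappa_1=\mathbb E\,\kappa(X,Z^\star).\tag{6}$$
The rate-dispersion function in (1) is $\tilde{\mathcal V}=V_0+V_1$. Our last assumption concerns $\chi_\omega(x,z)=|\mathbb E[e^{i\omega\eta_z}|X=x]|$.

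- **(A4)** $\mathbb E\,\chi_\omega(X,Z^\star)<1$ for every $\omega\ne0$.

It implies $V_1>0$.

Under (A1), both (A3) and (A4) hold whenever $W$ is nondegenerate, independent of $X$, and has a finite sixth moment. To check (A4), take two distinct points $w,w'$ in the support of $W$. Then $\chi_\omega(x,z)=1$ forces $\omega\lambda(w-w')(w+w'+2u-2z)\in2\pi\mathbb Z$. For each $z\in\mathcal Z$, this leaves finitely many $u$ in a bounded set.

### B. A Gaussian Variational Problem

Fix $\epsilon\in(0,1)$, and put $q=Q^{-1}(\epsilon)$ and $b=\sqrt{\tilde{\mathcal V}}\,q$.

#### 1) Local types

Let $\mathcal E$ be the space of real arrays $\mu=(\mu_{z,r})_{z\in\mathcal Z,\,r=0,1,2}$ with $\sum_z\mu_{z,0}=0$. An array acts on smooth functions by
$$\mu(f)=\sum_{z\in\mathcal Z}\big[\mu_{z,0}f(z)+\mu_{z,1}f'(z)+\tfrac12\mu_{z,2}f''(z)\big].$$
Let $\mathcal C\subset\mathcal E$ be the cone defined by three rules.

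1. If $p_z=0$, then $\mu_{z,0}\ge0$ and $\mu_{z,1}=\mu_{z,2}=0$.
2. If $\mu_{z,1}\ne0$, then $h'(z)=0$ and $z+s\mu_{z,1}\in\hat{\mathcal S}$ for all small $s>0$.
3. Always $\mu_{z,2}\ge0$. If $\mu_{z,2}>0$, then $z$ is interior to $\hat{\mathcal S}$ and $h''(z)=0$.

On $\mathcal C$ define the cost
$$\Gamma(\mu)=\sum_{z:\,p_z>0}\frac1{p_z}\Big[\frac{h''(z)}2\mu_{z,1}^2+\frac{h^{(4)}(z)}{24}\mu_{z,2}^2\Big]\ge0.$$
Lemma 1 shows that $\mathcal C$ describes the deviations of order $k^{-1/2}$ of a useful codeword's type from $\nu^\star$.

#### 2) The kernel

Let $\ell_z(x)=e^{\imath(x,z)+h(z)}$ and $dP_z=\ell_z\,dP_X$. For a function $g(x,z)$, put $\bar g(z)=\int g(x,z)\,dP_z(x)$.

Let $\mathcal T\subset L^2(P_X)$ be spanned by the centered versions of
$$\jmath,\qquad \mathbb E[\imath(X,Z^\star)|X],\qquad \mathbb E[v(X,Z^\star)|X],\qquad \partial_z^r\ell_z\quad(z\in\mathcal Z,\ r=0,1,2).$$
Choose an orthonormal basis $T=(T_1,\dots,T_N)$ and write $\jmath-R=\beta^{\mathsf T}T$. We discard the null set on which such linear identities fail. Put
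$$F(x,z)=\big(T(x),\ \imath(x,z)-R,\ v(x,z)-V_1\big),\qquad \Sigma=\mathbb E\,\mathrm{Cov}[F(X,Z^\star)|Z^\star]=\begin{pmatrix}\Sigma_0&\Sigma_0\mathsf r\\ \mathsf r^{\mathsf T}\Sigma_0&\mathsf r^{\mathsf T}\Sigma_0\mathsf r+\varsigma^2\end{pmatrix}.$$
Here $\Sigma_0$ is the block of the first $N+1$ coordinates. It is positive definite, so the display defines $\mathsf r$ and $\varsigma^2$. Indeed, suppose that $a^{\mathsf T}T(x)+a'\imath(x,z)$ is almost surely constant in $x$ for two atoms $z$. Subtracting and using (4) gives $a'=0$, and then $a=0$.

Write $\mu(\bar F)=(a_0,a_v)\in\mathbb R^{N+1}\times\mathbb R$. For $t\in\mathbb R^N$, let $\alpha(t)=(b-\beta^{\mathsf T}t)/(2V_1)$ and $e_{t,\mu}=(t,b)-a_0$. Define
$$K(t,\mu)=\frac{\phi_{\Sigma_0}(e_{t,\mu})}{\phi(t)}\exp\Big\{-\Gamma(\mu)-\alpha(t)\big(a_v+\mathsf r^{\mathsf T}e_{t,\mu}\big)+\tfrac12\alpha(t)^2\varsigma^2\Big\}.\tag{7}$$
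For a probability measure $\Pi$ on $\mathcal C$, let $K_\Pi(t)=\int K(t,\mu)\,d\Pi(\mu)$. Finally, set
$$\Psi=\sup_\Pi\ \mathbb E\log K_\Pi(G_\epsilon),\qquad G_\epsilon\sim\mathcal N\big(b\beta/\tilde{\mathcal V},\ I-\beta\beta^{\mathsf T}/\tilde{\mathcal V}\big).\tag{8}$$

## III. Main Results: The Constant Term

**Theorem 1.** *Assume (A1)–(A4), and fix $0<\epsilon<1$ and $d_{s,\min}<d_s<d_{s,\max}$. Then $\Psi$ is finite and*
$$\log M^\star(k,d_s,\epsilon)=kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+\frac12\log k+\mathsf C+o(1),$$
*where*
$$\mathsf C=\frac{(\kappa_0+\kappa_1)(q^2-1)}{6\tilde{\mathcal V}}-\gamma-\Psi.$$

*Proof.* See Section IV. ∎

The next theorem evaluates the supremum in (8).

**Theorem 2.** *Keep the assumptions of Theorem 1.*

*(a) Suppose that every $z\in\mathcal Z$ has $p_z>0$ and is of one of three kinds: isolated in $\hat{\mathcal S}$, a point with $h'(z)\neq0$, or an interior point with $h''(z)>0$. Then $\mathcal C$ is a linear space. In a basis of $\mathcal C$, write $a_0=\mathsf A\mu$, $a_v=\mathsf a^{\mathsf T}\mu$ and $\Gamma(\mu)=\frac12\mu^{\mathsf T}\mathsf G\mu$. Put*
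$$\mathsf B=\mathsf A^{\mathsf T}\Sigma_0^{-1}\mathsf A+\mathsf G,\qquad \mathsf s=\mathsf B^{-1/2}\big[\mathsf A^{\mathsf T}\Sigma_0^{-1}(G_\epsilon,b)-\alpha(G_\epsilon)(\mathsf a-\mathsf A^{\mathsf T}\mathsf r)\big].$$
*If $\rho_i$ are the eigenvalues of $\mathrm{Cov}(\mathsf s)$, then*
$$\Psi=\mathbb E\log K(G_\epsilon,0)+\frac12|\mathbb E\,\mathsf s|^2+\frac12\sum_{\rho_i>1}(\rho_i-1-\log\rho_i).$$

*(b) Suppose that $\hat{\mathcal S}=\{-1,1\}$, that $U$ is symmetric about $0$, and that $W$ is independent of $X$ with $\mathbb EW^2=\sigma_w^2$ and $\mathbb EW^3=0$. Under $P_{XZ^\star}$, let $V_c=\mathbb E\,\mathrm{Var}[\imath|X]$, $V_e=\mathrm{Var}\,\mathbb E[\imath|X]$ and $V_{\imath\jmath}=\mathrm{Cov}(\imath,\jmath)$. Then*
$$\Psi=-\frac12\log(2\pi V_c)-\frac{q^2(\tilde{\mathcal V}-V_{\imath\jmath})^2+\tilde{\mathcal V}V_e-V_{\imath\jmath}^2}{2\tilde{\mathcal V}V_c}+\frac{2\lambda\sigma_w^2(V_0+q^2V_1)}{\tilde{\mathcal V}}.$$

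*Proof.* See Appendix H. ∎

In part (a), $\log K(t,0)$ is a quadratic polynomial in $t$, so its Gaussian mean is explicit.

## IV. Proof of Theorem 1

### A. The Proof

#### 1) Block statistics

Partition $\hat{\mathcal S}$ into cells $B_z$, $z\in\mathcal Z$, by the nearest point of $\mathcal Z$. For a distribution $\nu$ on $\hat{\mathcal S}$, define $\mathsf m(\nu)\in\mathcal E$ by
$$\mathsf m(\nu)_{z,r}=\int_{B_z}(y-z)^r\,d(\nu-\nu^\star)(y).$$

**Lemma 1.**

*(a) For $\mu\in\mathcal E$ we have $|\mu|\le C|\mu(\bar T)|$. For every $\nu$,*
$$|\mathsf m(\nu)|+\Big|\int\bar F\,d\nu\Big|\le C\Big(\Big|\int\bar T\,d\nu\Big|+\int h\,d\nu\Big).$$

*(b) Suppose that $\sqrt k\,\mathsf m(\nu_k)\to\mu$ and $k\int h\,d\nu_k\to\Gamma'<\infty$. Then $\mu\in\mathcal C$, $\Gamma'\ge\Gamma(\mu)$, and $\sqrt k\int\bar F\,d\nu_k\to\mu(\bar F)$.*

*Proof.* See Appendix B. ∎

Part (a) gives $|a_v|\le C|a_0|$. Completing the square in (7) then gives
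$$\sup_{\mu\in\mathcal C}K(t,\mu)\le e^{C(1+|t|^2)}.\tag{9}$$
Also $|\log K(t,\mu)|\le C(1+|t|^2)$ for $\mu$ in any bounded set. Hence $\Psi$ is finite, and every $|\log K_\Pi|$ grows at most quadratically.

For a pair $(x^k,z^k)$, let $\hat\nu$ be the empirical distribution of $z^k$ and define
$$t=\frac1{\sqrt k}\sum_iT(x_i),\qquad \zeta=\sum_i\imath(x_i,z_i)-kR-b\sqrt k,\qquad w=\frac1{\sqrt k}\sum_i(v(x_i,z_i)-V_1),$$
$$H=\sum_ih(z_i),\qquad \hat\mu=\sqrt k\,\mathsf m(\hat\nu),\qquad\Delta=H+|\hat\mu|^2+w^2.$$
The *score* of the pair is
$$\xi=\zeta-\alpha(t)w.$$
Put $M_k=\sqrt k\,e^{kR+b\sqrt k}$. Under $P_X^k$, the vector $t$ converges in law to $G\sim\mathcal N(0,I)$, and each of its moments is bounded in $k$.

For $\mu\in\mathcal E$, define a measure on triples $(t,\zeta,w)$ by
$$d\Lambda_\mu=\phi_{\Sigma_0}(e_{t,\mu})\,dt\ \,e^{-\zeta}d\zeta\ \,\mathcal N(a_v+\mathsf r^{\mathsf T}e_{t,\mu},\varsigma^2)(dw).$$
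Integrating over $\zeta$ and then over $w$ gives, for $\mu\in\mathcal C$,
$$e^{-\Gamma(\mu)}\Lambda_\mu\{t\in B,\ \xi>y\}=e^{-y}\int_BK(t,\mu)\phi(t)\,dt.\tag{10}$$

**Lemma 2.** *Let $X^k\sim P_X^k$.*

*(a) There is $c_1>0$ such that, for all $k\ge2$, all $z^k$ and all real $y$,*
$$M_k\,\mathbb P[\zeta+2c_1\Delta>y+|t|^2]\le Ce^{-y}.$$

*(b) If $\hat\mu\to\mu$ and $H\to\Gamma'<\infty$ along a sequence of codewords, then $M_k\,\mathbb E f(t,\zeta,w)\to e^{-\Gamma'}\int f\,d\Lambda_\mu$ for every continuous $f$ of compact support.*

*Proof.* See Appendix C. ∎

Since $|\alpha(t)w|\le c_1w^2+C(1+|t|^2)$, part (a) gives, for every bounded set $B$,
$$M_k\,\mathbb P[t\in B,\ \xi+c_1\Delta>y]\le C_Be^{-y}.\tag{11}$$
This bound controls large $|w|$ and large $\xi$. Hence part (b) also holds for $f=1\{t\in B,\xi>y\}$ when $B$ is a bounded box.

Fix $\theta\in\mathbb R$. Lemmas 3–5 concern an arbitrary sequence of codebooks with at most $e^\theta M_k$ codewords, so their convergence statements are uniform over such codebooks. A subscript $m$ refers to the $m$th codeword. Put
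$$\xi^*=\max_m\xi_m,\qquad \Xi=\max_m(\zeta_m+2c_1\Delta_m)-|t|^2.$$
By Lemma 2(a),
$$\mathbb P[\Xi>y]\le Ce^{\theta-y}.\tag{12}$$

**Lemma 3.** *Let $g(x,z)$ be bounded, measurable, and continuous in $z$. Then, in probability,*
$$\max_{m:\,\zeta_m\ge-\log k}\Big|\frac1k\sum_ig(X_i,z_{m,i})-\mathbb E\,g(X,Z^\star)\Big|\to0.$$
*An empty maximum is taken to be zero.*

*Proof.* See Appendix C. ∎

#### 2) Reduction to the best score

Let $\pi(x^k,z^k)=\mathbb P[\,|S^k-z^k|^2>kd_s\mid X^k=x^k]$. The optimal encoder selects the codeword with the smallest $\pi$. Define
$$f_0(s)=Q\big((b-s)/\sqrt{V_1}\big),\qquad g_r(t)=f_0^{(r)}(\beta^{\mathsf T}t),$$
$$Y=\sqrt k\,[g_0(t)-\pi]+\frac{\kappa_1}6g_3(t),\qquad Y^*=\max_mY_m.$$
Since $\mathbb Ef_0(s+\beta^{\mathsf T}G)=Q((b-s)/\sqrt{\tilde{\mathcal V}})$, differentiation in $s$ gives
$$\mathbb Eg_0(G)=\epsilon,\qquad \mathbb Eg_1(G)=\frac{\phi(q)}{\sqrt{\tilde{\mathcal V}}},\qquad \mathbb Eg_3(G)=\frac{(q^2-1)\phi(q)}{\tilde{\mathcal V}^{3/2}}.$$
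Replace the bounded summands of $\beta^{\mathsf T}t$ by Gaussians one at a time, and expand to third order. This gives $\mathbb Eg_0(t)=\epsilon+\frac{\kappa_0}{6\sqrt k}\mathbb Eg_3(G)+O(1/k)$. The excess-distortion probability of the codebook is therefore
$$\epsilon+\frac1{\sqrt k}\Big[\frac{\kappa_0+\kappa_1}6\,\mathbb Eg_3(G)-\mathbb EY^*+o(1)\Big].\tag{13}$$

We shall prove that, with the supremum over codebooks of size $\lfloor e^\theta M_k\rfloor$,
$$\sup\mathbb EY^*\to\mathbb Eg_1(G)\,(\theta+\gamma+\Psi).\tag{14}$$
By (13), the least excess-distortion probability is then
$$\epsilon+\frac{\phi(q)}{\sqrt{k\tilde{\mathcal V}}}\big(\mathsf C-\theta+o(1)\big).$$
Taking $\theta$ on either side of $\mathsf C$ proves Theorem 1.

Write $[s]_A=\max\{-A,\min\{s,A\}\}$.

**Lemma 4.**

*(a) For large $k$, every pair satisfies $Y\le C(1+|t|^2+(\zeta+2c_1\Delta)^+)$. If $|w|\le\sqrt kV_1/2$, then also $Y\ge-C(1+|t|^2+w^2+\zeta^-)$.*

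*(b) For every $A>0$, $[Y^*/g_1(t)]_A-[\xi^*]_A\to0$ in probability.*

*Proof.* See Appendix D. ∎

For a probability measure $\Pi$ on $\mathcal C$, let $\xi_{\theta,\Pi}$ have the conditional Gumbel law
$$\mathbb P[\xi_{\theta,\Pi}\le y\,|\,G]=\exp\{-e^{\theta-y}K_\Pi(G)\}.$$
Its conditional mean is $\theta+\gamma+\log K_\Pi(G)$. The density of $G_\epsilon$ is proportional to $g_1\phi$, so
$$\mathbb E[g_1(G)\xi_{\theta,\Pi}]=\mathbb Eg_1(G)\,\big(\theta+\gamma+\mathbb E\log K_\Pi(G_\epsilon)\big).\tag{15}$$
We will also use the elementary relations
$$[s]_A=A-\int_{-A}^A1\{s\le y\}\,dy,\qquad -(Y^*+Ag_1)^-\le Y^*-g_1[Y^*/g_1]_A\le(Y^*-Ag_1)^+.\tag{16}$$

#### 3) Converse

The next lemma says that no codebook does better than a Poisson process of scores with the same mean.

**Lemma 5.** *Let $B$ be a nonempty bounded open box and $p=\mathbb P[G\in B]$. Suppose that*
$$\limsup_k\sum_m\mathbb P[t\in B,\ \xi_m>y]\le\varrho\,e^{-y}\quad\text{for every }y.$$
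*Then, for every $y$,*
$$\liminf_k\mathbb P[t\in B,\ \xi^*\le y]\ge p\exp\{-\varrho\,e^{-y}/p\}.$$

*Proof.* See Appendix E. ∎

Take codebooks of size $\lfloor e^\theta M_k\rfloor$. Pass to a subsequence along which $\mathbb EY^*$ tends to its upper limit and the empirical law of $(\hat\mu_m,H_m)$ converges vaguely. By Lemma 1(b), the limit is carried by $\{(\mu,\Gamma'):\mu\in\mathcal C,\ \Gamma'\ge\Gamma(\mu)\}$. Let $\Pi$ be its first marginal, with any missing mass placed at $0$.

The convergence in Lemma 2(b) holds along every convergent sequence, so it is uniform over bounded sets of $(\hat\mu,H)$. By (11), codewords with $H+|\hat\mu|^2>\rho$ contribute at most $Ce^{-y-c_1\rho}$ to the sum below. Thus (10) gives
$$\limsup_k\sum_m\mathbb P[t\in B,\ \xi_m>y]\le e^{\theta-y}\int_BK_\Pi\,\phi\,dt.$$
The function $K_\Pi$ is continuous by (9). Apply Lemma 5 to the cells of a fine partition of a large cube, then refine the partition and enlarge the cube. This yields
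$$\liminf_k\mathbb E[g_1(t)1\{\xi^*\le y\}]\ge\mathbb E[g_1(G)1\{\xi_{\theta,\Pi}\le y\}].$$
By (16), Fatou's lemma and Lemma 4(b),
$$\limsup_k\mathbb E\big[g_1(t)[Y^*/g_1(t)]_A\big]\le\mathbb E\big[g_1(G)[\xi_{\theta,\Pi}]_A\big].$$

By Lemma 4(a) and (12), $(Y^*)^+$ is bounded in $L^2$. Since $g_1$ is positive and continuous and $t$ is tight, $\mathbb E(Y^*-Ag_1(t))^+\to0$ as $A\to\infty$, uniformly in $k$. Letting $A\to\infty$ and using (15) and (16) proves the upper bound in (14).

#### 4) Achievability

In the next two lemmas the codeword is random and independent of $X^k$.

**Lemma 6.** *Let $\mu\in\mathcal C$ and $\delta'>0$. There are laws for the codeword, one for each large $k$, and a probability measure $\Pi'$ on $\{\mu'\in\mathcal C:|\mu'-\mu|\le\delta'\}$, such that for every $y$,*
$$\big(e^{-y}K_{\Pi'}(t)-M_k\,\mathbb P[\xi>y\,|\,X^k]\big)^+\to0\quad\text{in probability.}$$

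*Proof.* See Appendix F. ∎

**Lemma 7.** *Let the codeword have law $(\nu^\star)^k$. There are sets $\mathcal G_k\subset\{|t|\le k^{1/8}\}$ of probability $1-o(1/k)$ such that, for large $k$, $x^k\in\mathcal G_k$ and $0\le y\le\sqrt k$,*
$$M_k\,\mathbb P\big[\zeta\ge-y,\ |w|\le C(1+|t|)\,\big|\,X^k=x^k\big]\ge e^{y-C(1+|t|^2)}.$$

*Proof.* See Appendix G. ∎

Fix $\delta\in(0,1)$. The supremum in (8) can be approached by finitely supported measures. To see this, move a small mass to $0$, approximate the remaining measure weakly, and use (9) and dominated convergence. Choose $\sum_j\varpi_j\delta_{\mu_j}$ with value at least $\Psi-\delta$. Apply Lemma 6 to each $\mu_j$, with $\delta'$ so small that $\Pi=\sum_j\varpi_j\Pi_j'$ has value at least $\Psi-2\delta$.

Put $\theta'=\theta+\log(1-\delta)$. Draw $\lfloor\varpi_je^{\theta'}M_k\rfloor$ codewords from the $j$th law and $\lfloor\delta e^\theta M_k\rfloor$ codewords from $(\nu^\star)^k$, all independently. Lemma 6 and the inequality $1-s\le e^{-s}$ give
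$$\limsup_k\mathbb E[g_1(t)1\{\xi^*\le y\}]\le\mathbb E[g_1(G)1\{\xi_{\theta',\Pi}\le y\}].\tag{17}$$

The last group of codewords controls the lower tail. By Lemmas 7 and 4(a), on $\mathcal G_k$ and for $0\le y\le\sqrt k/2$,
$$\mathbb P[Y^*<-C(1+|t|^2+y)\,|\,X^k]\le\exp\{-ce^y\}.$$
Also $Y^*\ge-\sqrt k-C$ always. Hence $(Y^*)^-$ is bounded in $L^2$, and $\mathbb E(Y^*+Ag_1(t))^-\to0$ as $A\to\infty$, uniformly in $k$.

Now (15)–(17) and Lemma 4(b) give
$$\liminf_k\mathbb EY^*\ge\mathbb Eg_1(G)\,(\theta'+\gamma+\Psi-2\delta).$$
Some realization of the codebook does at least as well as the average. Letting $\delta\to0$ completes the proof of (14) and of Theorem 1. ∎

### B. Discussion of the Proof

The hidden source enters through Lemma 4. To the accuracy needed here, the best encoder maximizes $\xi=\zeta-\alpha(t)w$. The first term measures the conditional mean of the distortion, and the second its conditional variance. The encoder prefers a small variance on easy blocks, where $\alpha(t)>0$, and a large variance on hard blocks. One codebook must serve all values of $t$, which is why (8) optimizes over mixtures of local types.

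A union bound would give $1$ in place of $\gamma$, because a tail bound $\varrho e^{-y}$ allows a mean of $\log\varrho+1$. Lemma 5 closes this gap. It resamples source letters near an accumulation point of the support of $U$, where they act on the scores like a small Gaussian perturbation. This step depends on (A1).

## V. Conclusion

Under (A1)–(A4), we determined $\log M^\star(k,d_s,\epsilon)$ for indirect quadratic coding up to $o(1)$, with matching converse and achievability bounds. The result does not cover a finitely supported conditional mean or unbounded sources such as the jointly Gaussian pair. It also does not cover the variant in [1] in which the observed source is reconstructed as well.

## Appendix A. Auxiliary Results

We use three classical inequalities.

- **Berry–Esseen** [15, Ch. XVI]. For independent centered $\eta_i$, the distribution function of the standardized sum differs from the normal one by at most $C\sum\mathbb E|\eta_i|^3/(\sum\mathbb E\eta_i^2)^{3/2}$.
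- **Hoeffding** [16]. An average of $n$ uniformly bounded terms, either independent or sampled without replacement, deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$.
- **Slepian** [17]. A Gaussian vector $(D_m)$ with nonnegative covariances satisfies $\mathbb P[D_m\le s_m\ \forall m]\ge\prod_m\mathbb P[D_m\le s_m]$.

We also need array versions of two classical limit theorems. Call an array $(\eta_{k,i})_{i\le k}$ *nonlattice* if
$$\limsup_k\ \sup_{\omega_0\le|\omega|\le\omega_1}\frac1k\sum_i|\mathbb Ee^{i\omega\eta_{k,i}}|<1\quad\text{for all }0<\omega_0<\omega_1.$$

**Lemma 8.** *Let $\eta_{k,i}$ form a nonlattice array of centered variables, independent within each row, with uniformly integrable cubes. Suppose that the average variance $V^{(k)}$ tends to $V_1>0$ and the average third moment tends to $\kappa_1$. Then, uniformly in $\tau$,*
$$\mathbb P\Big[\sum_i\eta_{k,i}>\tau\sqrt{kV^{(k)}}\Big]=Q(\tau)+\frac{\kappa_1(\tau^2-1)\phi(\tau)}{6V_1^{3/2}\sqrt k}+o(k^{-1/2}).$$

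*Proof.* We follow [15, Ch. XVI.4]. Esseen's smoothing inequality, with unnormalized frequency cutoff $\omega_1$, has remainder $C/(\omega_1\sqrt k)$. The range $\omega_0\le|\omega|\le\omega_1$ contributes an exponentially small amount.

On $|\omega|\le\omega_0$, each log characteristic function equals its cubic Taylor polynomial up to $\delta|\omega|^3$. By uniform integrability, $\delta\to0$ as $\omega_0\to0$, uniformly in $k$ and $i$. This range contributes at most $(C\delta+o(1))/\sqrt k$. Let $\omega_0\to0$ and $\omega_1\to\infty$. ∎

**Lemma 9.** *Let $J_{k,i}$ be uniformly bounded random vectors, independent within each row, whose first coordinates $J^{(1)}_{k,i}$ form a nonlattice array. Suppose that $k^{-1/2}\sum_i\mathbb EJ_{k,i}\to a$ and $k^{-1}\sum_i\mathrm{Cov}\,J_{k,i}\to\Sigma'$, with $\Sigma'_{11}>0$. Let $J\sim\mathcal N(a,\Sigma')$. For continuous $f$ of compact support,*
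$$\sqrt k\,\mathbb Ef\Big(\sum_iJ^{(1)}_{k,i}-b\sqrt k,\ \frac1{\sqrt k}\sum_iJ_{k,i}\Big)\to\phi_{\Sigma'_{11}}(b-a_1)\int\mathbb E[f(\zeta,J)\,|\,J^{(1)}=b]\,d\zeta.$$

*Proof.* We use the method of Shepp and Stone; see [18, Ch. 10]. First take $f(\zeta,y)=g(\zeta)e^{i\langle s,y\rangle}$, where $g$ is continuous and integrable and has a compactly supported Fourier transform. Apply Fourier inversion to $g$.

For small $|\omega|$, the characteristic function in the integrand is at most $Ce^{-ck\omega^2}$ in modulus. On the rest of the support it is exponentially small. After rescaling $\omega$ by $\sqrt k$, the central limit theorem and dominated convergence give the stated limit.

Now fix a strictly positive such $g$ and apply this result to $g(\zeta)e^{is_0\zeta}$. By Lévy's continuity theorem, the measures weighted by $g$ converge weakly. Testing them against $f/g$ proves the lemma. ∎

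## Appendix B. Proof of Lemma 1

(a) Suppose that $\mu(\bar T)=0$. The function $x\mapsto\mu(z\mapsto\ell_z(x))$ has mean $\mu(1)=0$, belongs to $\mathcal T$, and is orthogonal to $T$. So it vanishes almost surely. By (4), it equals
$$e^{-\Omega(u)}\sum_{z\in\mathcal Z}\mathsf p_z(u)e^{2\lambda uz},$$
where $\mathsf p_z$ is a polynomial that is zero only if $\mu_{z,0}=\mu_{z,1}=\mu_{z,2}=0$. By (A1), the sum vanishes on a set with an accumulation point, hence identically. Thus $\mu=0$. Since $\mathcal E$ is finite dimensional, the first bound follows.

For $y\in B_z$ and $\delta>0$, we have $|y-z|^3\le\delta(y-z)^2+C_\delta h(y)$. Taylor's theorem therefore gives, for smooth $f$,
$$\Big|\int f\,d(\nu-\nu^\star)-\mathsf m(\nu)(f)\Big|\le C_f\Big(\delta|\mathsf m(\nu)|+C_\delta\int h\,d\nu\Big).\tag{18}$$
Note that $\int\bar F\,d\nu^\star=0$. Apply (18) to $\bar T$ with small $\delta$ to bound $|\mathsf m(\nu)|$, and then apply it to $\bar F$.

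(b) The last assertion follows from (18). The $\nu_k$-mass at distance more than $\delta$ from $\mathcal Z$ is $O(1/k)$. So for every small $\delta$, we may replace $B_z$ by $[z-\delta,z+\delta]$ when computing the limits $\mu_{z,r}$. We now check the rules defining $\mathcal C$.

- If $p_z=0$, then $\mu_{z,0}\ge0$ and $|\mu_{z,r}|\le\delta^r\mu_{z,0}$. This gives rule 1.
- If $h'(z)\ne0$, then $h(y)\ge c|y-z|$ for nearby $y\in\hat{\mathcal S}$, so $\mu_{z,1}=0$. The sign condition in rule 2 follows from (A2).
- Clearly $\mu_{z,2}\ge0$. If $z$ is not interior, then $y-z$ has one sign near $z$, so $\mu_{z,2}\le\delta|\mu_{z,1}|$. If $z$ is interior and $h''(z)>0$, then $h(y)\ge c(y-z)^2$ nearby. In both cases $\mu_{z,2}=0$.

At most one of the two terms of $\Gamma(\mu)$ at a given $z$ is nonzero. If it is the term with $\mu_{z,r}$, then $h(y)\sim h^{(2r)}(z)(y-z)^{2r}/(2r)!$ as $y\to z$. By Cauchy–Schwarz,
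$$\liminf_k\ k\int_{|y-z|\le\delta}(y-z)^{2r}d\nu_k\ge\mu_{z,r}^2/p_z.$$
Summing over $z$ and letting $\delta\to0$ gives $\Gamma'\ge\Gamma(\mu)$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

Let $\mathbb P_{z^k}=\prod_iP_{z_i}$. For every event $E$,
$$M_k\,\mathbb P[E]=\sqrt k\,e^{-H}\,\mathbb E_{z^k}[e^{-\zeta}1_E].\tag{19}$$
By (4), $\imath(x,z)$ is bounded and strictly concave in $u$. By (A1), its law under $P_z$ is not finitely supported, and is therefore nonlattice. By compactness and continuity, its variance is bounded below uniformly in $z\in\hat{\mathcal S}$. For the same reason, the array $(\imath(X_i,z_i))$ is nonlattice for every sequence of codewords.

*Lemma 2(a).* Let $a=\sqrt k\int\bar F\,d\hat\nu$ and $D=|k^{-1/2}\sum_iF(X_i,z_i)-a|$. Split the block into two halves. If $D\ge l$, then one half deviates by at least $l/2$. Apply Hoeffding's inequality to that half and the Berry–Esseen bound to the other. For some $c_0>0$ and all $s$,
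$$\mathbb P_{z^k}[\zeta\in[s,s+1],\ D\ge l]\le Ck^{-1/2}e^{-2c_0l^2}.\tag{20}$$
Insert this in (19) and sum over unit intervals of $\zeta$ and $D$:
$$M_k\,\mathbb P[\zeta+H+c_0D^2>y]\le C\sum_{l\ge0}e^{-y+c_0(l+1)^2-2c_0l^2}\le Ce^{-y}.$$
Lemma 1(a) gives $|\hat\mu|+|a|\le C(|t|+D+H/\sqrt k)$. Also $H\le Ck$ and $|w|\le|a|+D$. Hence $\Delta\le C(|t|^2+H+D^2)$, and the claim follows for small $c_1$.

*Lemma 2(b).* The types converge weakly to $\nu^\star$, so the average covariance of $F(X_i,z_i)$ under $\mathbb P_{z^k}$ tends to $\Sigma$. By Lemma 1(b), $a\to\mu(\bar F)$. Apply Lemma 9 in (19), with $\imath-R$ as the first coordinate. ∎

*Lemma 3.* Fix $s>0$. By (19) and Hoeffding's inequality, the probability that some $m$ has both $\zeta_m\ge-\log k$ and
$$\Big|\frac1k\sum_i\big(g(X_i,z_{m,i})-\bar g(z_{m,i})\big)\Big|>s$$
is at most $Ck^{3/2}e^{-cks^2}$. By (12), with probability tending to one, all codewords with $\zeta_m\ge-\log k$ have $\Delta_m\le C\log k$. Their types therefore converge weakly to $\nu^\star$, uniformly in $m$. Since $\bar g$ is continuous, the lemma follows. ∎

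## Appendix D. Proof of Lemma 4

Given $x^k$, let $\eta_i$ be the variable (5) at coordinate $i$. The excess-distortion event is
$$\sum_i\eta_i>\sqrt k(b-\beta^{\mathsf T}t)+\zeta.$$
The average variance is $V^{(k)}=V_1+w/\sqrt k$. By (A3), the cubes of the $\eta_i$ are uniformly integrable.

*Case 1: $|w|\le\sqrt kV_1/2$.* Put
$$\tau_0=\frac{b-\beta^{\mathsf T}t}{\sqrt{V_1}},\qquad\tau=\frac{b-\beta^{\mathsf T}t+\zeta/\sqrt k}{\sqrt{V^{(k)}}}.$$
Then
$$\sqrt{kV^{(k)}}\,(\tau-\tau_0)=\zeta-\frac{\tau_0w}{\sqrt{V^{(k)}}+\sqrt{V_1}},\qquad Y=\sqrt k\,[Q(\tau_0)-Q(\tau)]+O(1).\tag{21}$$
The first identity is algebra, and the second is the Berry–Esseen bound. Since $Q$ is decreasing and Lipschitz, both bounds in (a) follow in this case.

*Case 2: $|w|>\sqrt kV_1/2$.* If $|t|^2+(\zeta+2c_1\Delta)^+\ge\sqrt k$, the upper bound in (a) is trivial. Otherwise $\Delta\ge kV_1^2/4$ forces $\zeta\le-ck$, and Chebyshev's inequality gives $\pi\ge1-C/k$. Thus
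$$Y\le-\sqrt k\,(1-g_0(t))+C.\tag{22}$$
This completes (a).

For (b), tightness lets us work on the event $\{|t|\le\rho,\ \Xi\le\rho\}$. There every codeword has $\zeta\le C$ and $w^2\le C(1+\zeta^-)$. By (21) and (22), there is $A'$ such that, for large $k$, every codeword with $\zeta<-A'$ has both $\xi<-A$ and $Y/g_1(t)<-A$.

The remaining codewords have bounded $\zeta$ and $w$. Apply Lemma 3 to $\kappa$ and to $\chi_\omega$ for rational $\omega$. The functions $\chi_\omega$ are uniformly Lipschitz in $\omega$. By (A4) and a diagonal argument, Lemma 8 then applies uniformly to these codewords, on events of probability tending to one.

For these codewords, (21) gives $\tau=\tau_0+\xi/\sqrt{kV_1}+o(k^{-1/2})$. Since $g_1(t)=\phi(\tau_0)/\sqrt{V_1}$ and $g_3(t)=(\tau_0^2-1)\phi(\tau_0)/V_1^{3/2}$, Lemma 8 gives $Y=g_1(t)\xi+o(1)$ uniformly. ∎

## Appendix E. Proof of Lemma 5

By (A1), the support of $U$ has an accumulation point $u_0$. For $0<\delta\le1$, let
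$$I=\{x:|\varphi(x)-u_0|\le\delta\},\qquad \sigma^2=\mathrm{Var}[U|X\in I]\in(0,\delta^2].$$
Put $\psi(z)=2\lambda z-\Omega'(u_0)$ and $D(x,z)=\imath(x,z)-\mathbb E[\imath(X,z)|X\in I]$. By (4), for $x,x'\in I$,
$$\imath(x,z)-\imath(x',z)=(\varphi(x)-\varphi(x'))(\psi(z)+O(\delta)).$$
Consequently, for $X$ conditioned on $I$,
$$|D(X,z)|\le C\delta,\qquad \mathbb E[D(X,z)D(X,z')]=\sigma^2\big(\psi(z)\psi(z')+O(\delta)\big).\tag{23}$$
In this appendix, constants without a subscript do not depend on $\delta$ or on the parameters $L,A$ introduced below.

*Step 1: competing codewords are not negatively correlated.* Let $\mathcal I=\{i:X_i\in I\}$ and
$$r_{mm'}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\psi(z_{m,i})\psi(z_{m',i}).$$
We claim that, with probability tending to one, all $m,m'$ with $\zeta_m,\zeta_{m'}\ge-\log k$ satisfy
$$r_{mm}\ge c,\qquad r_{mm'}\ge-C\delta.\tag{24}$$
The first bound follows from Lemma 3 with $g=1_I\psi^2$. Indeed, two distinct atoms of $\nu^\star$ have conditional probabilities given $X$ that are bounded below, and $\psi$ vanishes at no more than one of them.

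For the second bound, let $\mathcal F_0$ be generated by $\mathcal I$ and the letters outside $\mathcal I$. By (23), the third absolute moments of $D$ are $O(\delta\sigma^2)$. Expanding the cumulant generating functions gives
$$\mathbb E[e^{\zeta_m+\zeta_{m'}}|\mathcal F_0]=\mathbb E[e^{\zeta_m}|\mathcal F_0]\,\mathbb E[e^{\zeta_{m'}}|\mathcal F_0]\,\exp\{|\mathcal I|\sigma^2(r_{mm'}+O(\delta))\}.$$
Take $C$ in (24) large enough. By Markov's inequality, the conditional probability that a violating pair exists is at most
$$k^2e^{-|\mathcal I|\sigma^2\delta}\Big(\sum_m\mathbb E[e^{\zeta_m}|\mathcal F_0]\Big)^2.$$
The sum has mean at most $e^\theta\sqrt k$ because $h\ge0$. Also $|\mathcal I|/k\to P_X(I)>0$. So the bound tends to zero in probability, which proves (24).

*Step 2: hiding a bounded number of letters.* Fix $L\ge1$ and let $n=\lceil L^2/\sigma^2\rceil\ge\delta^{-2}$. Given $X^k$, choose a uniformly random $n$-element subset $\mathcal J$ of $\mathcal I$. The event $|\mathcal I|<n$ has vanishing probability and is discarded. Let $\mathcal F$ be generated by $\mathcal I$, $\mathcal J$ and the letters outside $\mathcal J$. Given $\mathcal F$, the letters in $\mathcal J$ are i.i.d. with law $P_X(\cdot|I)$.

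Obtain $t^0$ and $w_m^0$ from $t$ and $w_m$ by deleting the terms in $\mathcal J$. Put
$$D_m=\sum_{i\in\mathcal J}D(X_i,z_{m,i}),\qquad \xi^0_m=\zeta_m-D_m-\alpha(t^0)w_m^0,$$
except that $\xi^0_m=-\infty$ if $|w_m^0|>k^{1/4}$. Each $\xi^0_m$ is $\mathcal F$-measurable.

Fix a closed box $B'\subset B$ and $\iota\in(0,1)$, and let $E=\{t^0\in B'\}$. For large $k$, on $E$ we have $t\in B$, and $|\xi_m-\xi_m^0-D_m|<\iota$ whenever $\xi^0_m$ is finite. By (11), the probability that $t\in B$ and some codeword with $\xi_m^0=-\infty$ has $\xi_m>y$ tends to zero. Hence
$$\mathbb P[t\in B,\ \xi^*\le y]\ge\mathbb P[E,\ \xi_m^0+D_m\le y-\iota\ \ \forall m]-o(1).\tag{25}$$
Let $P_m(s)=\mathbb P[\xi^0_m+D_m>s\,|\,\mathcal F]$. By (11) and the hypothesis,
$$\mathbb E\Big[1_E\sum_mP_m(s)\Big]\le Ce^{-s},\qquad\limsup_k\mathbb E\Big[1_E\sum_mP_m(s)\Big]\le\varrho\,e^{\iota-s}.\tag{26}$$

*Step 3: only boundedly many codewords matter.* By (23), $D_m$ is conditionally centered, has conditional variance at most $CL^2$, and satisfies $\mathbb E[e^{2D_m}|\mathcal F]\le e^{CL^2}$. By Chebyshev's inequality, $\xi^0_m\ge s$ implies $P_m(s-CL)\ge1/2$. So (26) gives
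$$\mathbb E[1_E\,\#\{m:\xi^0_m\ge s\}]\le C_Le^{-s}.$$
Also $P_m(y-\iota)\le C_Le^{2\xi^0_m}$. Let $\mathcal M=\{m:\xi_m^0\ge-A\}$. Summing over unit intervals below $-A$, and using Markov's inequality, we obtain
$$\mathbb E\Big[1_E\sum_{m\notin\mathcal M}P_m(y-\iota)\Big]+\mathbb P[E,\ |\mathcal M|>e^{2A}]\le C_Le^{-A}.\tag{27}$$

*Step 4: conditional covariances.* Write $o_\delta(1)$ for a quantity that vanishes when first $k\to\infty$ and then $\delta\to0$, with $L$ and $A$ fixed.

Since $|D_m|\le Cn\delta$, on $E$ the set $\mathcal M$ is contained in
$$\mathcal M'=\{m:\xi_m\ge-A-1-Cn\delta\}.$$
This set depends on $X^k$ only. We have $n\delta\ge1/\delta$. By (11), on $\{t\in B\}$ and outside probability $o_\delta(1)$, the set $\mathcal M'$ has at most $e^{2Cn\delta}$ members, all with $\zeta_m\ge-\log k$.

Condition on $X^k$. By Hoeffding's inequality, the average of $\psi(z_{m,i})\psi(z_{m',i})$ over $\mathcal J$ differs from $r_{mm'}$ by more than $\delta^{1/4}$ with probability at most $2e^{-cn\sqrt\delta}$. The union bound over pairs in $\mathcal M'$ is $2e^{4Cn\delta-cn\sqrt\delta}=o_\delta(1)$. By (23) and (24), on $E$ and outside probability $o_\delta(1)$, all $m,m'\in\mathcal M$ therefore satisfy
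$$\mathrm{Var}[D_m|\mathcal F]\ge cL^2,\qquad\mathrm{Cov}[D_m,D_{m'}|\mathcal F]\ge-CL^2\delta^{1/4}.\tag{28}$$

*Step 5: Gaussian comparison.* Work on the $\mathcal F$-measurable event where $E$ and (28) hold and $|\mathcal M|\le e^{2A}$. The vector $(D_m)_{m\in\mathcal M}$ has bounded dimension and bounded covariance. It is a sum of independent vectors with entries $O(\delta)$.

By the Lindeberg theorem, every limit of its conditional law as $\delta\to0$ is Gaussian. The limit has nonnegative covariances and variances at least $cL^2$. Its distribution function is continuous, so the distribution functions converge uniformly. Slepian's inequality and the bound on a Gaussian density now give, uniformly on this event,
$$\mathbb P[\xi^0_m+D_m\le y-\iota\ \ \forall m\in\mathcal M\,|\,\mathcal F]\ge\prod_{m\in\mathcal M}(1-P_m(y-\iota))-o_\delta(1),$$
$$P_m(y-\iota)\le P_m(y+\sqrt L)+CL^{-1/2}+o_\delta(1),\qquad m\in\mathcal M.$$

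By (26), $\max_mP_m(y+\sqrt L)\le L^{-1/2}$ on $E$, outside probability $C\sqrt Le^{-\sqrt L}$. When this holds, with $L$ large and $\delta$ small, the product is at least
$$\exp\Big\{-(1+CL^{-1/2})\sum_mP_m(y-\iota)\Big\}.$$
Apply Jensen's inequality to this expression conditionally on $E$, and use (25)–(27). With $p'=\mathbb P[G\in B']$,
$$\liminf_k\mathbb P[t\in B,\xi^*\le y]\ge p'\exp\Big\{-(1+CL^{-1/2})\frac{\varrho e^{2\iota-y}}{p'}\Big\}-C_Le^{-A}-C\sqrt Le^{-\sqrt L}-o_\delta(1).$$
Let $\delta\to0$, then $A\to\infty$, then $L\to\infty$. Finally let $\iota\to0$ and $B'\uparrow B$. ∎

## Appendix F. Proof of Lemma 6

*The ensemble.* Let $\nu_k$ give mass $p_z+\mu_{z,0}/\sqrt k$ to the cell $B_z$. If $p_z=0$, place this mass at $z$. Otherwise split it equally between the points
$$z+\frac{\mu_{z,1}}{p_z\sqrt k}\pm\Big(\frac{\mu_{z,2}}{p_z\sqrt k}\Big)^{1/2}.$$
For large $k$ these points lie in $\hat{\mathcal S}$, because $\mu\in\mathcal C$. By Taylor's theorem, $kh$ is bounded on the support of $\nu_k$, and
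$$k\int h\,d\nu_k\to\Gamma(\mu),\qquad\sqrt k\int f\,d(\nu_k-\nu^\star)\to\mu(f).\tag{29}$$
The second limit is uniform over functions bounded in $C^3$ on a neighborhood of $\mathcal Z$.

Let $\mathsf N_k\in\mathcal E$ have entries $\hat\mu_{z,0}-\mu_{z,0}$ at $r=0$ and zeros elsewhere. Under $\nu_k^k$, it converges in law to a centered Gaussian array $\mathsf N$, which vanishes where $p_z=0$. Moreover, $\hat\mu-\mu-\mathsf N_k\to0$ and $H\to\Gamma(\mu)$ in probability. Note that $\mu+\mathsf N\in\mathcal C$ and $\Gamma(\mu+\mathsf N)=\Gamma(\mu)$.

Choose a continuous $\mathsf w\ge0$ on $\mathcal E$, supported in the ball of radius $\delta'$, with $\mathsf w(0)>0$. Give the codeword a density proportional to $\mathsf w(\mathsf N_k)$ with respect to $\nu_k^k$. Let $\Pi'$ be the law of $\mu+\mathsf N$ reweighted by $\mathsf w(\mathsf N)$.

For a continuous $f\ge0$ of compact support, put
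$$I_k=M_k\,\mathbb E[f(t,\zeta,w)\,|\,X^k].$$
By Lemma 2 and bounded convergence, every bounded continuous $g$ satisfies
$$\mathbb E[g(t)I_k]\to e^{-\Gamma(\mu)}\iint g\,f\,d\Lambda_{\mu'}\,d\Pi'(\mu').\tag{30}$$

*$I_k$ is asymptotically a function of $t$.* Let $L_k(x)=\int e^{\imath(x,z)}d\nu_k(z)$. Under $\tilde{\mathbb E}$, let the codeword letters be independent with laws $e^{\imath(x_i,z)}\nu_k(dz)/L_k(x_i)$. Then
$$I_k=\frac{\prod_iL_k(x_i)}{\int\mathsf w(\mathsf N_k)\,d\nu_k^k}\,\sqrt k\ \tilde{\mathbb E}\big[e^{-\zeta}f(t,\zeta,w)\,\mathsf w(\mathsf N_k)\big].\tag{31}$$

By (29), $\sqrt k(L_k-1)$ converges uniformly to $\mu(e^{\imath(x,\cdot)})$, whose centered version lies in $\mathcal T$. Also $k(\mathbb EL_k(X)-1)\to-\Gamma(\mu)$. Expanding the logarithm to second order shows that $\sum_i\log L_k(X_i)$ is a fixed affine function of $t$, plus a term that vanishes in probability.

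Next consider, under $\tilde{\mathbb E}$, the vectors $(\imath-R,\ v-V_1,\ (1_{B_z}-p_z)_z)$ at each coordinate. By (29), the mean at a letter $x$ equals its value under $P_{Z^\star|X=x}$ plus $k^{-1/2}$ times a uniformly convergent bounded function. The first part has its components in $\mathcal T$. So the normalized sum of the means is also a fixed affine function of $t$, up to a term that vanishes in probability. The average covariance converges by the law of large numbers.

The first coordinates form a nonlattice array with positive limiting variance. Indeed, $|\mathbb E[e^{i\omega\imath(x,Z^\star)}|X=x]|=1$ forces $\omega\lambda(z-z')(2u-z-z')\in2\pi\mathbb Z$ for two distinct atoms $z,z'$. For $\omega\neq0$, this leaves finitely many $u$. Now use (A1), the law of large numbers, and Lipschitz continuity in $\omega$.

These statements hold on sets of probability tending to one. Apply Lemma 9 in (31) along sequences in those sets for which $t$ converges. We conclude that $I_k-I(t)\to0$ in probability for some continuous function $I$.

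*Identification of $I$.* Outside an event of exponentially small probability, the variance of $\zeta$ under $\tilde{\mathbb E}$ is at least $ck$. There, (31) and the Berry–Esseen bound give $I_k\le C\prod_iL_k(X_i)$. We always have $I_k\le e^{C\sqrt k}$, and $\mathbb EL_k(X)^2\le1+C/k$. So $I_k$ is bounded in $L^2$, and
$$\mathbb E[g(t)I_k]\to\int gI\phi\,dt.$$
Comparing with (30) shows that $I\phi\,dt$ is the $t$-marginal of $e^{-\Gamma(\mu)}f\int\Lambda_{\mu'}\,d\Pi'(\mu')$.

Finally, let $f$ increase to $1\{\xi>y\}$. By (10), $I$ increases almost everywhere to $e^{-y}K_{\Pi'}$. Since $M_k\mathbb P[\xi>y|X^k]\ge I_k$ for each such $f$, the lemma follows. ∎

## Appendix G. Proof of Lemma 7

Let $\mathcal G_k$ be the set on which $|t|\le k^{1/8}$ and $\sum_i\mathrm{Var}[\imath(x_i,Z^\star)|X=x_i]\ge ck$ over each half of the block. By (A1), the summands have positive mean. For small $c$, Hoeffding's inequality gives $\mathbb P[\mathcal G_k]=1-o(1/k)$.

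Fix $x^k\in\mathcal G_k$ and put
$$\Theta(s)=\sum_i\log\mathbb E[e^{s\imath(x_i,Z^\star)}|X=x_i].$$
For $|s|\le1$ we have $ck\le\Theta''(s)\le Ck$. By the definition of $\mathcal T$, $\Theta'(0)=kR+O(\sqrt k|t|)$.

Let $\tau=kR+b\sqrt k-y$, and let $L$ be a large constant. For large $k$, there is $s$ with $|s|\le C(1+|t|)/\sqrt k$ and $\Theta'(s)=\tau+L$. Tilt the law of the $i$th letter to be proportional to $e^{(1+s)\imath(x_i,z)}\nu^\star(dz)$.

By the Berry–Esseen bound, the event $\sum_i\imath(x_i,Z_i)\in[\tau,\tau+2L]$ has tilted probability at least $k^{-1/2}$ once $L$ is large. The tilted mean of $w$ is $O(1+|t|)$, again by the definition of $\mathcal T$. By the argument for (20), adding the requirement $|w|\le C(1+|t|)$ removes probability at most $\frac12k^{-1/2}$ when $C$ is large.

On this event $\zeta\ge-y$, and the density of $(\nu^\star)^k$ with respect to the tilted law is at least
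$$\exp\{-\tau-3L+\Theta(s)-s\Theta'(s)\}\ge\exp\{-\tau-C(1+|t|^2)\}.$$
Multiplying the two bounds proves the lemma. ∎

## Appendix H. Proof of Theorem 2

(a) The hypotheses remove every inequality constraint from the definition of $\mathcal C$. By Lemma 1(a), $\mathsf A$ is injective, so $\mathsf B$ is positive definite. By (7),
$$\log K(G_\epsilon,\mu)=\log K(G_\epsilon,0)+\tfrac12|\mathsf s|^2-\tfrac12|\mathsf s-\mathsf B^{1/2}\mu|^2.$$
The remaining optimization is Gaussian reverse water-filling. In an eigenbasis of $\mathrm{Cov}(\mathsf s)$, the coordinates $\mathsf s_i$ are independent Gaussians. Let $\Pi^*$ make the coordinates of $\mathsf B^{1/2}\mu$ independent with laws $\mathcal N(\mathbb E\mathsf s_i,(\rho_i-1)^+)$. Gaussian integration shows that $\Pi^*$ attains the stated value.

For any $\mu$, put $d=\mathsf B^{1/2}\mu-\mathbb E\mathsf s$. Then
$$\mathbb E\,\frac{K(G_\epsilon,\mu)}{K_{\Pi^*}(G_\epsilon)}=\prod_{\rho_i\le1}e^{-(1-\rho_i)d_i^2/2}\le1.$$
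By Jensen's inequality, $\mathbb E\log(K_\Pi/K_{\Pi^*})(G_\epsilon)\le0$ for every $\Pi$.

(b) By symmetry, take $\nu^\star$ uniform. The space $\mathcal T$ consists of functions of $u$ and is invariant under $u\mapsto-u$. Choose $T=(T_o,T_e)$ with odd and even parts. Then $\Sigma$ has no cross terms between $T_o$ and $(T_e,\imath,v)$, the vector $\mu(\bar F)$ has only $T_o$ components, and $\Gamma=0$. Hence
$$K(t,\mu)=K_e(t_e)\,\frac{\phi_{\Sigma_o}(t_o-\mu(\bar T_o))}{\phi(t_o)},$$
where $\Sigma_o$ is the $T_o$ block of $\Sigma$ and $K_e$ does not depend on $\mu$.

The odd part of $G_\epsilon$ is standard normal, so the ratio has mean one for every $\mu$. By Jensen's inequality, $\Psi\le\mathbb E\log K_e$. Equality holds when $\mu(\bar T_o)$ is centered Gaussian with covariance $I-\Sigma_o=\mathrm{Cov}\,\bar T_o(Z^\star)$. This law is attainable, since the covariance is supported on the line spanned by $\bar T_o(1)$.

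The even block of $\Sigma$ is the unconditional covariance of $(T_e,\imath,v)$. Also $v-V_1=4\lambda\sigma_w^2(\jmath-\imath)$. Writing $\mathbb E[\imath|X]-R=\beta_1^{\mathsf T}T$, we obtain
$$K_e=\phi_{V_c}(b-\beta_1^{\mathsf T}t)\,\exp\{2\lambda\sigma_w^2(b-\beta^{\mathsf T}t)^2/V_1\}.$$
Take logarithms and average over $t=G_\epsilon$, using $|\beta|^2=V_0$, $|\beta_1|^2=V_e$ and $\beta^{\mathsf T}\beta_1=V_{\imath\jmath}$. This gives the formula. ∎
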